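# The cost of bootstrapping for inference after causal discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty about a learned causal graph can be assessed by running the PC-algorithm many times and keeping every graph it returns. The runs can be randomized by bootstrapping the data or, as Chang, Guo and Malinsky proposed, by adding independent noise to each test statistic. With independent noise, a bounded number of runs is known to capture the true equivalence class, however weak the edges are. We ask how many runs the bootstrap needs. In linear Gaussian models with sample size $n$, it needs at least order $n^{\kappa/2}$ at any significance level, where $\kappa$ counts the nonadjacent pairs joined through a non-collider. At a fixed level, and uniformly over edge weights in a fixed neighborhood of zero, the required number is bounded exactly when $\kappa=0$, and has order $n^{\kappa/2}$ for polytrees. It is $\exp\{\Theta(\sqrt n)\}$ as soon as one nonadjacent pair is joined through two non-colliders. The cause is a sign constraint that tests must obey when they are computed from one correlation matrix. We give related lower bounds for other discovery algorithms. We also give models in which, under identical tuning, independent noise yields valid intervals for a causal effect while the coverage of the bootstrap tends to zero.

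## 1 Introduction

A causal graph learned from data is often wrong, and inference that treats it as known can be badly miscalibrated. One remedy is to generate a list of graphs that is likely to contain the truth, and to report only what holds across the list. Chang et al. (2024) build such a list by repeating the PC-algorithm with independent Gaussian noise added to each test statistic. They then take a union of confidence intervals over the list. An older and widely used way to generate graphs is the nonparametric bootstrap (Friedman et al., 1999).

In this paper, we ask whether the two kinds of randomization are interchangeable. For any single test near its null hypothesis they are asymptotically the same, since both add a standard normal variable to the observed statistic. They differ in the dependence across tests: within a bootstrap run, all tests use one correlation matrix. We show that this difference can raise the required number of runs from a constant to $\exp(c\sqrt n)$, already with four variables and with every edge highly significant.

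The closest work is that of Kang et al. (2026). They show that independently perturbed runs cover the true equivalence class without a signal strength condition, and they propose a threshold that grows with the number of runs. The evidence on bootstrapped causal discovery is largely empirical. Chang et al. (2024, Appendix 2.3) observe poorer coverage in simulations and point to the inflated type I error of bootstrapped tests (Janitza et al., 2016). That inflation is shared by independent perturbation, so it cannot by itself separate the two schemes. Strieder et al. (2021) observe undercoverage of bootstrap intervals in bivariate models with equal error variances.

Other work explains why weak edges are difficult. Uniformly consistent discovery is impossible (Robins et al., 2003), nearly unfaithful distributions are common (Uhler et al., 2013; Lin et al., 2014), and they lead PC to report false colliders (Ramsey et al., 2006). Evans (2020) shows that Gaussian DAG models with the same skeleton are tangent at the identity covariance, which produces the $n^{-1/4}$ scale that also appears below. Zhao (2026) determines which weak edges force honest intervals to be long. These results say that several graphs can remain plausible. They do not say whether a resampling scheme will produce those graphs.

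To our knowledge, the number of bootstrap runs needed for this purpose has not been determined before. We find the order of the bootstrap probability of the true equivalence class for every DAG with generic weak weights, on the logarithmic scale when it is exponentially small (Theorem 1). We then give matching uniform bounds (Theorem 2), treat other algorithms (Theorem 3), and return to causal effects (Theorem 4).

## 2 Problem setup and preliminaries

### 2.1 Causal graphs and partial correlations

Let $G=(V,E)$ be a directed acyclic graph (DAG) on $V=\{1,\dots,d\}$, with $d$ fixed. Let $C$ be the completed partially directed acyclic graph (CPDAG) that represents its Markov equivalence class. We observe $n$ independent copies of
$$X_v=\sum_{u\in \mathrm{Pa}_v(G)} b_{uv}X_u+\varepsilon_v,\qquad \varepsilon\sim N(0,I).$$
Weights are indexed by unordered pairs, and $b_{uv}=0$ for nonadjacent pairs.

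For a nonadjacent pair $\{u,v\}$, let $N_{uv}$ be the set of common neighbors. Let $A_{uv}\subseteq N_{uv}$ contain those $k$ for which $u-k-v$ is not a collider. Define
$$\kappa(G)=\#\big\{\{u,v\}\text{ nonadjacent}: A_{uv}\neq\emptyset\big\}.$$
For example, a directed path on $d$ nodes has $\kappa=d-2$.

The partial correlations of any positive definite correlation matrix satisfy the standard recursion
$$\rho_{uv|S}=\rho_{uk|S}\,\rho_{vk|S}+\rho_{uv|S\cup k}\sqrt{(1-\rho_{uk|S}^2)(1-\rho_{vk|S}^2)}.\tag{1}$$
With $\delta=\max_{u\ne v}|\rho_{uv}|$, expanding the Schur complement gives
$$\rho_{uv|S}=\rho_{uv}-\sum_{k\in S}\rho_{uk}\rho_{kv}+O(\delta^3).\tag{2}$$
In the structural model, $\rho_{uv}(b)=b_{uv}+O(|b|^2)$ for every pair, and
$$\rho_{uv}(b)=\sum_{k\in A_{uv}}b_{uk}b_{kv}+O(|b|^3)\quad\text{for nonadjacent }u,v.\tag{3}$$
Throughout, $c$ and $K$ are positive constants that do not depend on $n$ and may change between occurrences.

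### 2.2 The PC-algorithm

We use the stable PC-algorithm (Spirtes et al., 2000; Colombo and Maathuis, 2014). A test accepts independence when the absolute partial correlation is at most
$$\lambda=t/\sqrt n,\qquad t=\Phi^{-1}(1-\alpha/2).$$
For fixed $\alpha$, this is the threshold of Fisher's test up to $O(n^{-3/2})$.

At stage $s=0,1,\dots$, each remaining edge is tested given the $s$-subsets of the other neighbors of one endpoint, and then of the other endpoint, each in lexicographic order. Neighborhoods are frozen at the start of the stage. The first accepted set is recorded and the edge is deleted.

An unshielded triple $u-k-v$ then receives arrowheads at $k$ if $k$ is not in the set recorded for $\{u,v\}$. Conflicts are kept as bi-directed edges, as in Chang et al. (2024), and the rules of Meek (1995) are applied last. We use two consequences of this description.

- **(P1)** Every proper subset of a recorded set was tested at an earlier stage and rejected.
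- **(P2)** Given the true skeleton, the output depends only on the intersections of the recorded sets with the sets $N_{uv}$. It equals $C$ if these intersections are the sets $A_{uv}$. Conversely, if the output is $C$, then the skeleton is correct and each recorded set contains $A_{uv}$.

### 2.3 Two resampling schemes

Under *independent perturbation*, each run adds a separate standard normal variable to each statistic $\sqrt n\,\hat\rho_{uv|S}$. At fixed $\alpha$, a bounded number of runs then contains $C$ with any prescribed probability below one, uniformly in $b$. Indeed, the statistics of d-separated triples are uniformly tight, every other test rejects with probability at least $\alpha$, and the decisions are independent given the data. This is essentially the argument of Kang et al. (2026, Lemma 1).

Under the *bootstrap*, each run draws $n$ observations with replacement. It applies PC to the correlations $\rho^*$ computed from their second-moment matrix, and is discarded if that matrix is singular. Write $\mathbf P^*$ for probability given the data, and set
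$$\pi_n=\mathbf P^*(\text{one bootstrap run returns }C).$$
Given the data, $M$ runs contain $C$ with probability between $1-e^{-M\pi_n}$ and $M\pi_n$. The required number of runs is therefore of order $1/\pi_n$.

## 3 Two obstructions to bootstrapping the PC-algorithm

### 3.1 Non-colliders require a near tie

Call a pair $\{u,v\}$ *split* if $|\rho_{uv|S}|\le\lambda$ for some conditioning sets $S$ but not for all. By (2), a split pair satisfies
$$\big||\rho_{uv}|-\lambda\big|\le K\delta^2.\tag{4}$$
By (P1) and (P2), PC returns $C$ only if all $\kappa(G)$ pairs with $A_{uv}\ne\emptyset$ are split. When $\delta\ll n^{-1/4}$, each of these correlations must fall in a band much narrower than its standard error.

### 3.2 Non-colliders must agree in sign

Call $w\in\mathbb R^E$ *balanced* if it has no zero entry and, for each nonadjacent pair, the products $w_{uk}w_{kv}$ with $k\in A_{uv}$ all have the same sign. Let $\mathcal B$ be the set of balanced vectors.

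**Proposition 1.** *Run PC on any positive definite correlation matrix. Suppose it records the set $T$ for $\{u,v\}$. For $k\in T$, put $p_k=\rho_{uk|T\setminus k}\,\rho_{vk|T\setminus k}$. If $|p_k|\le\lambda$, then $p_k\,\rho_{uv|T}>0$.*

*Consequently, there is $c_0=c_0(d)>0$ such that, if $\delta^2\le c_0\lambda$ and PC returns $C$, then $(\rho_e)_{e\in E}$ is balanced.*

The first statement is exact. At $n=500$ and $\alpha=0.01$, it applies whenever both factors of $p_k$ are at most $0.33$ in absolute value. PC cannot record a set containing two such nodes whose products have opposite signs. The same is true of subsampling, the parametric bootstrap, and any other scheme that passes one matrix to all the tests.

## 4 Theoretical results

All proofs are in the Appendix. We first consider weights $b=a_nw$, where $w$ is fixed and
$$a_n=n^{-\theta},\qquad 1/4<\theta<1/2.$$
In this range, every true edge is detected with probability tending to one.

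For $S\subseteq N_{uv}$, let $f_{uv}(S)=\sum_{k\in S}w_{uk}w_{kv}$. Call $w$ *generic* if it has no zero entry and every $f_{uv}$ is injective. Almost every $w$ is generic.

Order the subsets of $N_{uv}$ by size and then lexicographically, and write $\prec$ for this order. A set $T$ is a *record* if it is empty, or if the differences $f_{uv}(T)-f_{uv}(S)$ for $S\prec T$ are all positive or all negative.

Call a vector $w$ without zero entries *attainable* if one can choose a record for each nonadjacent pair so that the orientation phase, given the true skeleton and these sets, returns $C$. Let $\kappa(w)$ be the smallest number of nonempty sets in such a choice, and let $\mathcal W$ be the set of attainable vectors.

By (P2), $\kappa(w)\ge\kappa(G)$, with equality if every $A_{uv}$ is a record. Comparing a record $T$ with each $T\setminus k$ shows that $\mathcal W\subseteq\mathcal B$. The Appendix shows that $\mathcal W$ is never empty.

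**Theorem 1.** *Fix any DAG $G$, a level $\alpha\in(0,1)$ and a generic $w$. Let $b=a_nw$.*

*(a) If $w$ is attainable, then $\pi_n/(\sqrt n\,a_n^2)^{\kappa(w)}$ and its reciprocal are bounded in probability.*

*(b) If $w$ is not attainable, there is $c>0$ such that $\pi_n\le\exp(-cna_n^2)$ with probability tending to one. Moreover, with Euclidean distances,*
$$\tfrac12\operatorname{dist}(w,\mathcal B)^2-o_p(1)\le\frac{\log(1/\pi_n)}{na_n^2}\le\tfrac12\operatorname{dist}(w,\mathcal W)^2+o_p(1).$$

**Corollary 1.** *Let $G$ have the edges $1\to2\to4$ and $1\to3\to4$, and let $w$ be generic. If the product of the four weights is positive, then $1/\pi_n$ has order $(na_n^4)^{-1}$ in probability. If it is negative, then*
$$1/\pi_n=\exp\Big\{\big(\tfrac12+o_p(1)\big)\,n\min_{e\in E} b_e^2\Big\}.$$

With weights of order $n^{-1/3}$, changing one sign raises the required number of runs from order $n^{1/3}$ to $\exp(cn^{1/3})$. On the logarithmic scale, the latter is the reciprocal of the p-value of the weakest edge. Within this range, stronger edges make the true graph harder for the bootstrap to find.

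We now turn to uniform coverage. Fix $\nu\in(0,1)$ and a sufficiently small $b_0=b_0(d)>0$. Let $M_n(G)$ be the smallest $M$ such that $M$ bootstrap runs contain $C$ with probability at least $1-\nu$ for every $b\in[-b_0,b_0]^E$.

Restricting this requirement to faithful distributions would not change $M_n(G)$. Faithful weights are dense (Spirtes et al., 2000), and the coverage probability is continuous in $b$.

**Theorem 2.** *The following hold for all large $n$.*

*(a) For every DAG, $M_n(G)\ge c\,n^{\kappa(G)/2}$. The constant does not depend on the significance level, which may vary with $n$.*

*(b) Fix $\alpha$. If $\kappa(G)=0$ or the skeleton of $G$ is a forest, then $M_n(G)\le K n^{\kappa(G)/2}$. In particular, $M_n(G)$ is bounded if and only if $\kappa(G)=0$.*

*(c) Fix $\alpha$. For every DAG, $M_n(G)\le e^{K\sqrt n}$. If $|A_{uv}|\ge2$ for some nonadjacent pair, then also $M_n(G)\ge e^{c\sqrt n}$.*

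The lower bounds remain true on any larger parameter set. The condition in (c) holds whenever two nonadjacent nodes share two parents, and whenever the skeleton has a chordless four-cycle. Part (a) shows that shrinking the threshold, as Chang et al. (2024) do, cannot give the bootstrap a bounded number of runs.

The next result shows that the difficulty extends beyond the standard collider rule. Here $M_n(G)$ is defined as above, with PC replaced by the stated algorithm.

**Theorem 3.** *The following hold for all large $n$.*

*(a) Let $d\ge3$. Suppose an algorithm returns one graph, which is a deterministic function of the accept/reject decisions of all partial correlation tests at a common level. Then $\max_G M_n(G)\ge c\sqrt n$, whatever the level.*

*(b) Consider PC at a fixed level with the conservative rule (Ramsey et al., 2006) or the majority rule (Colombo and Maathuis, 2014). The DAG with edges $1\to3\leftarrow2$ and $1\to4\leftarrow2$ has $M_n(G)\ge e^{c\sqrt n}$.*

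*(c) Consider exact maximization of the Gaussian likelihood with any penalty that depends only on the number of edges. Some DAG on four nodes has $M_n(G)\ge c\sqrt n/\log n$.*

## 5 Application to confidence intervals for causal effects

Chang et al. (2024) discard the runs that are not valid CPDAGs. For each DAG represented by a remaining run, they adjust for the parents of the exposure and form a Wald interval of level at least $1-\gamma$. They report the union of these intervals. We write $\mathrm{CI}^{\mathrm{re}}$ for this union under independent perturbation and $\mathrm{CI}^{\mathrm{boot}}$ for the union under the bootstrap.

Missing the true graph need not mean missing the true effect. In particular, a run that returns the complete graph contributes every adjustment set. In the following models, that is asymptotically the only way for the bootstrap to cover the effect.

Fix $r\ge1$. The first tier consists of nodes $1$ and $2$ and two sets $P$ and $Q$, each with $r$ nodes forming a complete DAG. Its remaining edges are
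$$p\to1\to2\to q\qquad(p\in P,\ q\in Q).$$
All weights within this tier equal $n^{-1/3}$. The outcome is a child of every node in the tier, with weight $-1$ from $Q$ and $+1$ from the others.

The outcome is known to come last. Thus PC directs all its edges into it and does not condition on it when testing first-tier pairs. The target $\beta$ is the total effect of node $2$ on the outcome.

**Theorem 4.** *Give both schemes the same level $\alpha$ and the same number of runs $M=\lceil\alpha^{-B}\rceil$, where $2r<B<r^2+2r$. Then*
$$\liminf_{\alpha\to0}\,\liminf_{n\to\infty}\mathbf P(\beta\in\mathrm{CI}^{\mathrm{re}})\ge1-\gamma,\qquad \lim_{\alpha\to0}\,\limsup_{n\to\infty}\mathbf P(\beta\in\mathrm{CI}^{\mathrm{boot}})=0.$$

This tuning has $t\sim\sqrt{2\log M/B}$, which is the threshold proposed by Kang et al. (2026). The case $r=1$ has five variables. The ratio of the two critical values of $B$ is $(r+2)/2$, so it can be arbitrarily large.

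## 6 Discussion and future work

Independently perturbed test statistics need not be consistent with any one covariance matrix. Our results show that this freedom is useful. When edges are weak, a single matrix forces the tests for a pair to agree except in a narrow band, and within the band it restricts which tests can disagree. A small bootstrap frequency is therefore not reliable evidence against an orientation.

The results have three limitations. First, the dimension is fixed, the model is Gaussian, and the upper bounds in Theorem 2 are proved only on a fixed neighborhood of zero weights. Second, the exponential lower bounds concern the graph rather than the effect. At fixed $\alpha$, Theorem 2(b), applied to a complete DAG containing $G$, shows that a large constant number of runs will produce the complete graph. The separation for effects is the one stated in Theorem 4. Third, we have not determined the order of $M_n(G)$ when $\kappa(G)>0$, the skeleton has a cycle, and every $A_{uv}$ has at most one element.

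Theorem 3(a) leaves room for algorithms that use further randomization, or that return every resolution of the ambiguous triples. It would be useful to know which of these gives the shortest valid list.

## Appendix: Proofs

### Proof of Proposition 1

Suppose $|p_k|\le\lambda$ and $p_k\rho_{uv|T}\le0$. Then (1) gives
$$|\rho_{uv|T\setminus k}|\le\max(|p_k|,|\rho_{uv|T}|)\le\lambda,$$
contradicting (P1).

Now let $\delta^2\le c_0\lambda$ with $c_0$ small. By (2), every partial correlation is within $\lambda/2$ of the corresponding marginal correlation, and every $|p_k|$ is at most $K\delta^2\le\lambda$. A retained edge has marginal correlation exceeding $\lambda$ in absolute value. If PC returns $C$, it follows that $p_k$ has the sign of $\rho_{uk}\rho_{kv}$ for every $k\in A_{uv}\subseteq T$. All these signs equal that of $\rho_{uv|T}$. ∎

### Two lemmas on the bootstrap distribution

The bootstrap distribution is discrete, and we need the probabilities of very thin sets. We obtain them by the classical methods of exponential tilting and Fourier smoothing; see Hall (1992) for the latter in the bootstrap setting.

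Let $\Sigma$ be the true covariance matrix, and let $D=\sqrt n(\rho^*-\rho)\in\mathbb R^{\binom d2}$. Write $U^+$ for the closed $1/n$-neighborhood of a set $U$.

**Lemma 1.** *For each $\epsilon\in(0,1/4)$, there is a neighborhood of $I$ with the following property. Given $\eta>0$ and $R\ge1$, there are $c,K$ such that, for all large $n$ and every $\Sigma$ in the neighborhood, the following hold on a data event of probability at least $1-\eta$. For every Borel set $U$,*
$$\mathbf P^*(D\in U)\le K\int_{U^+}e^{-(1/2-\epsilon)|z|^2}dz+Ke^{-c\sqrt n}.\tag{5}$$
*For every Borel set $U\subseteq\{|z|\le Rn^{1/4}\}$,*
$$\mathbf P^*(D\in U^+)\ge c\int_Ue^{-(1/2+\epsilon)|z|^2}dz-e^{-n}.\tag{6}$$

*Proof.* Give the symmetric matrices the inner product $\langle s,y\rangle=\frac12\operatorname{tr}(sy)$. For the $l$-th observation, put $\xi_l=\Sigma^{-1/2}X^{(l)}$ and $Y_l=\xi_l\xi_l^\top-I$. The law of $Y_l$ does not depend on $\Sigma$. It has mean zero, identity covariance, and characteristic function satisfying $|\chi(s)|=\det(I+s^2)^{-1/4}$.

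Let $\hat Z$ and $Z^*$ be $\sqrt n$ times the sample and bootstrap means of the $Y_l$. The bootstrap second-moment matrix is $\Sigma^{1/2}(I+Z^*/\sqrt n)\Sigma^{1/2}$. We work on the event that:

- $|\hat Z|\le K$, $\max_l|Y_l|\le K\log n$, and $n^{-1}\sum_l|Y_l|^3\le K$;
- the empirical covariance of the $Y_l$ is within $K/\sqrt n$ of the identity;
- their empirical characteristic function is within $n^{-1/4}$ of $\chi$ on $\{|s|\le n^4\}$.

This event has probability at least $1-\eta$ for large $K$ and $n$. The first two items follow from moment and chi-square tail bounds. For the third, apply Hoeffding's inequality on a grid of mesh $1/n$ and use the bounded Lipschitz constants of the two functions. On the event, Bernstein's inequality gives
$$\mathbf P^*(|Z^*-\hat Z|>n^{1/4})\le Ke^{-c\sqrt n}.\tag{7}$$

Let $W=Z^*-\hat Z+n^{-3}\zeta$, with $\zeta$ an independent standard normal vector, and let $g$ be the conditional density of $W$. For $|x|\le4Rn^{1/4}$, tilt the law by $e^{\langle x,W\rangle}$. The bootstrap draws remain independent, and each observation now has probability $(1+o(1))/n$. Taylor expansion gives, uniformly in $x$,
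$$\log\mathbf E^*e^{\langle x,W\rangle}=(\tfrac12+o(1))|x|^2,$$
and shows that the tilted mean of $W$ is $\mu_x=x+O(1)$.

Consider the characteristic function of $W-\mu_x$ under the tilted law, and let $c_1$ be a small constant.

- On $|s|\le c_1\sqrt n$, it is bounded in modulus by $e^{-|s|^2/4}$ and converges to $e^{-|s|^2/2}$. This holds because the summands have covariance $I+o(1)$ and bounded third moments.
- On $c_1\sqrt n<|s|\le n^4$, its modulus is at most $(1-c)^n$, because $\sup_{|s|\ge c_1}|\chi(s)|<1$.
- On $|s|>n^4$, its modulus is at most $e^{-n^{-6}|s|^2/2}$.

Fourier inversion shows that the tilted density converges to the standard normal density centered at $\mu_x$, uniformly in its argument and in $x$. Its value at $x$ is therefore bounded above and below. Undoing the tilt gives
$$g(x)\asymp\exp\{-(\tfrac12+o(1))|x|^2\},\qquad |x|\le4Rn^{1/4}.$$

Finally, map $z$ to the correlations and variances of $\Sigma^{1/2}(I+z/\sqrt n)\Sigma^{1/2}$, centered at their true values and multiplied by $\sqrt n$ and $\sqrt{n/2}$, respectively. At $\Sigma=I$ and $z=0$, the derivative is an isometry. For $\Sigma$ near $I$ and large $n$, it is arbitrarily close to that isometry throughout $|z|\le3Rn^{1/4}$.

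Change variables and integrate out the variance coordinates, using only their unit ball for the lower bound. The bounded shift $\hat Z$ is absorbed by $\epsilon$ and the constants. The smoothing term moves the image by at most $1/n$, except with probability $e^{-n}$. Together with (7), this proves both bounds. ∎

In the proofs of Theorems 1–3 we work on the event of Lemma 1, with $\eta$ arbitrarily small. We take $\epsilon=1/8$ unless stated otherwise. From (5),
$$\mathbf P^*(|D|\ge x)\le Ke^{-(1/2-2\epsilon)x^2}+Ke^{-c\sqrt n}.\tag{8}$$

**Lemma 2.** *Suppose $|b|=O(a)$, where $n^{-1/2}\le a\to0$, and let $\delta^*=\max_{u\neq v}|\rho^*_{uv}|$. For any $h$ distinct pairs and any constant $K_1$,*
$$\mathbf P^*\Big(\big||\rho^*_{uv}|-\lambda\big|\le K_1\delta^{*2}\text{ for each of these pairs}\Big)\le K(\sqrt n\,a^2)^h,$$
*uniformly in $\lambda\ge0$. In particular, this bounds the probability that all $h$ pairs are split.*

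*Proof.* On the shell $l\le|D|<l+1$, we have $\delta^*\le K(1+l)a$. Each of the $h$ coordinates of $D$ is then confined to two intervals of length $K(1+l)^2\sqrt n\,a^2$. Enlarging the set by $1/n$ changes only the constant. Apply (5) and sum over $l$. The exponential remainder is negligible because $\sqrt n\,a^2\ge n^{-1/2}$. The last claim follows from (4). ∎

### Proof of Theorem 1

*Upper bounds on $\pi_n$.* For a small fixed $\tau>0$, let $\mathcal F$ be the event that $|\rho^*_{uv}-a_nw_{uv}|\le\tau a_n$ for all pairs. By (8), $\mathbf P^*(\mathcal F^c)\le e^{-cna_n^2}$ for large $n$, with $c$ independent of $\eta$. On $\mathcal F$, equation (2) gives, for nonadjacent pairs,
$$\rho^*_{uv|S}=\rho^*_{uv}-a_n^2\{f_{uv}(S\cap N_{uv})+O(\tau)\}.\tag{9}$$

Suppose that $\mathcal F$ holds and the run returns $C$. Let $T$ be the intersection of $N_{uv}$ with the set recorded for $\{u,v\}$, and suppose $T\ne\emptyset$. Every subset $S\prec T$ of $N_{uv}$ was tested before the recorded set and rejected.

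In particular, $|\rho^*_{uv}|>\lambda$. Since $a_n^2=o(\lambda)$, all partial correlations of this pair have the same sign $\sigma$. Comparing the accepted test with each rejected one in (9) gives
$$\sigma\{f_{uv}(T)-f_{uv}(S)\}\ge-O(\tau)\qquad(S\prec T).$$
By genericity, these quantities are all positive if $\tau$ is small enough. Thus $T$ is a record.

It follows that $w$ is attainable and that at least $\kappa(w)$ pairs are split. Lemma 2 gives the upper bound in (a). If $w$ is not attainable, then $\pi_n\le\mathbf P^*(\mathcal F^c)$, which is the first claim in (b).

Next let $0<x<\operatorname{dist}(w,\mathcal B)$. If $|D|<x\sqrt n\,a_n$ and $n$ is large, then $(\rho^*_e/a_n)_{e\in E}$ is not balanced and $\delta^{*2}=o(\lambda)$. By Proposition 1, the run cannot return $C$. Apply (8), and let $\epsilon\downarrow0$ and $x\uparrow\operatorname{dist}(w,\mathcal B)$. This proves the left inequality in (b), which is trivial when the distance is zero.

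*Lower bounds on $\pi_n$.* Take any $w'\in\mathcal W$, with corresponding functions $f'_{uv}$ and a choice of records $T_{uv}$ attaining $\kappa(w')$. For the nonempty records, choose signs $\sigma_{uv}$ and $\tau>0$ such that
$$\sigma_{uv}\{f'_{uv}(T_{uv})-f'_{uv}(S)\}\ge4\tau\qquad(S\prec T_{uv}).$$
Consider the box of correlation vectors defined by
$$\begin{aligned}
&|\rho^*_e-a_nw'_e|\le n^{-1/2} &&\text{for edges},\\
&|\rho^*_{uv}|\le\lambda/2 &&\text{if }T_{uv}=\emptyset,\\
&\sigma_{uv}\{\rho^*_{uv}-a_n^2f'_{uv}(T_{uv})\}\in[\lambda-3\tau a_n^2,\ \lambda-\tau a_n^2] &&\text{otherwise}.
\end{aligned}$$
On its $n^{-3/2}$-neighborhood, (9) holds with $f'$ in place of $f$ and $o(1)$ in place of $O(\tau)$. Every true edge is retained because $a_n\gg\lambda$, and each $T_{uv}$ is accepted. Any set $S$ tested before $T_{uv}$ has $S\cap N_{uv}\prec T_{uv}$, and is rejected. Hence the run returns $C$.

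In the coordinates $D$, the box has volume of order $(\sqrt n\,a_n^2)^{\kappa(w')}$. Its points have norm $\sqrt n\,a_n|w'-w|+O(1)$. Applying (6) with $w'=w$ completes (a). Taking $w'$ nearly closest to $w$ and letting $\epsilon\downarrow0$ gives the right inequality in (b).

It remains to check that $\mathcal W\neq\emptyset$. Let $\ell(v)$ be the position of $v$ in a topological order, and give each edge into $v$ the weight $d^{-\ell(v)}$. For a nonadjacent pair with $\ell(u)<\ell(v)$, each non-collider contributes at least $d^{-2\ell(v)}$ to $f_{uv}$. Each collider contributes at most $d^{-2\ell(v)-2}$. Every $S\prec A_{uv}$ omits a non-collider, so $f_{uv}(S)<f_{uv}(A_{uv})$. Thus all the $A_{uv}$ are records. ∎

### Proof of Corollary 1

The set $A_{23}=\{1\}$ is always a record. The set $A_{14}=\{2,3\}$ is a record exactly when $w_{12}w_{24}$ and $w_{13}w_{34}$ have the same sign. So $\mathcal W=\mathcal B$ is the set of vectors with positive product, and $\kappa(w)=2$ on it. A vector with negative product is at distance $\min_e|w_e|$ from this set. ∎

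### Proof of Theorem 2

*Lower bounds.* For (a), take $|b|\le n^{-1/2}$. A successful run has $\kappa(G)$ specified split pairs. Lemma 2 gives $\pi_n\le Kn^{-\kappa(G)/2}$, uniformly in $\lambda$. The coverage is at most $\eta+MKn^{-\kappa(G)/2}$, which proves (a).

For (c), choose an unbalanced $w\in\{-1,1\}^E$; this is possible when some $|A_{uv}|\ge2$. Put $b=aw$ with $a=c_1\sqrt\lambda$ and $4c_1^2\le c_0$. By (8), except with conditional probability $e^{-c\sqrt n}$,
$$\max_{u\ne v}|\rho^*_{uv}-aw_{uv}|\le a/2.\tag{10}$$
On this event, the edge correlations have the signs of $w$ and $\delta^{*2}\le c_0\lambda$. Proposition 1 shows that the run fails. Hence $\pi_n\le e^{-c\sqrt n}$.

*Choosing nearby weights.* Call a test $(u,v,S)$ *forbidden* if $u,v$ are adjacent, or if they are nonadjacent and $S\cap N_{uv}\ne A_{uv}$. For an adjacent pair, $\rho_{uv|S}(b)$ has a nonzero first derivative at zero. For a nonadjacent pair, (2) and (3) give
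$$\rho_{uv|S}(b)=\sum_{k\in A_{uv}\setminus S}b_{uk}b_{kv}-\sum_{k\in(S\cap N_{uv})\setminus A_{uv}}b_{uk}b_{kv}+O(|b|^3).$$
If the test is forbidden, this quadratic form is nonzero.

So each forbidden partial correlation has a directional derivative of order $h\in\{1,2\}$ that is bounded away from zero on $[-2b_0,2b_0]^E$, provided $b_0$ is small. Within this cube, on every line in that direction, the set where the partial correlation is at most $16\lambda$ in absolute value has length $O(\lambda^{1/h})$. By Fubini's theorem, it fills a fraction $O(\lambda^{1/h}/\varrho)$ of any ball of radius $\varrho$ in the cube. A union bound gives two conclusions for every $b\in[-b_0,b_0]^E$.

- **(i)** Within distance $K\lambda$ of $b$, there is a $b'$ at which every partial correlation of an adjacent pair exceeds $16\lambda$ in absolute value.
- **(ii)** Within distance $K\sqrt\lambda$ of $b$, there is a $b'$ at which this holds for every forbidden test.

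*Upper bound in (c).* Take $b'$ from (ii). On a ball of radius $c\lambda$ about $\rho(b')$, all forbidden tests reject and all tests of d-separations accept. No true edge is deleted, so the true parent sets remain available as conditioning sets. Every nonadjacent pair is therefore separated, and by a set that is not forbidden. By (P2), PC returns $C$.

In the coordinates $D$, this ball has constant radius and lies within $O(n^{1/4})$ of zero. By (6), $\pi_n\ge e^{-K\sqrt n}$.

*Part (b) when $\kappa(G)=0$.* Every non-collider triple is shielded. Hence $G$ is transitively closed, and nodes with a common ancestor are adjacent. All nonadjacent pairs are thus marginally independent.

Take $b'$ from (i). On a ball of radius $c\lambda$ about $\rho(b')$, PC retains every true edge and records the empty set for every other pair. It therefore returns $C$, and (6) gives $\pi_n\ge c$.

*Part (b) for forests.* Take $b'$ from (i), and write $\rho'=\rho(b')$. After changing signs of variables, we may assume that all edge correlations lie in $[16\lambda,1/4]$. Every other entry of $\rho'$ is either zero or the product of the edge correlations along the connecting path.

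Call a nonadjacent pair *special* if $A_{uv}=\{k\}$ for some $k$. There are $\kappa(G)$ special pairs. Let $\mathcal U$ be the set of correlation vectors satisfying
$$\rho^*_{uv|k}\in[\lambda-2\lambda^2,\lambda-\lambda^2]\ \text{ for special pairs},\qquad \rho^*_{uv}-\rho'_{uv}\in[-\lambda/4,0]\ \text{ for all other pairs}.$$
By (1), once the edge coordinates are fixed, each special coordinate ranges over an interval of length of order $\lambda^2$. All coordinates are within $2\lambda$ of $\rho'$. In the coordinates $D$, the set $\mathcal U$ is therefore bounded and has volume of order $n^{-\kappa(G)/2}$. We show that PC returns $C$ on it.

Consider first a pair that is not special. The gradient of $\rho_{uv|S}$ differs from that of $\rho_{uv}$ by $O(b_0)$. For small $b_0$, its partial correlations on $\mathcal U$ are thus within $\lambda/2$ of their values at $\rho'$. It follows that true edges are retained, and that pairs joined through a collider are separated by the empty set. Pairs with no common neighbor are separated at the latest when a d-separating parent set is tested.

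Now consider a special pair, and put $x=\rho'_{uk}$ and $y=\rho'_{kv}$. From (1) and $x,y\ge16\lambda$,
$$\rho^*_{uv}\ge\lambda+xy-2\lambda(x+y)\ge\lambda+\tfrac34xy.$$
We claim that $\rho^*_{ul}\rho^*_{lv}\le xy/2$ for every $l\notin\{u,v,k\}$. Delete $k$ from the forest and distinguish two cases.

- Suppose $l$ is in the component of $u$. Then $\{l,v\}$ is not special, and $-\lambda/4\le\rho^*_{lv}\le xy$. Also $-\lambda/4\le\rho^*_{ul}\le1/2$. The product is at most $\max(xy/2,\lambda^2/16)=xy/2$. The component of $v$ is symmetric.
- Otherwise, $|\rho^*_{ul}|\le x/4+2\lambda\le x/2$, and likewise $|\rho^*_{lv}|\le y/2$.

This proves the claim. The empty set and every singleton other than $\{k\}$ therefore have partial correlation at least $\lambda+xy/4$. PC records $\{k\}$, and returns $C$ by (P2).

All the decisions just used have margin at least $\lambda^2$, so they persist on the $n^{-3/2}$-neighborhood of $\mathcal U$. By (6), $\pi_n\ge cn^{-\kappa(G)/2}$.

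Each of these lower bounds on $\pi_n$ is uniform in $b$. Taking $\eta=\nu/2$ and using $1-e^{-M\pi_n}$ gives the stated upper bounds on $M_n(G)$. ∎

### Proof of Theorem 3

(a) If no pair is split, there are at most $2^{\binom d2}$ possible vectors of decisions. There are more CPDAGs than this: every undirected graph is the skeleton of some DAG, and a path on three nodes is the skeleton of two equivalence classes. Some CPDAG can therefore be returned only when a pair is split. Take $G$ in that class and $|b|\le n^{-1/2}$. Lemma 2 gives $\pi_n\le Kn^{-1/2}$.

(b) Take $b=aw$, where $w\in\{-1,1\}^4$ has negative product and $a=c_1\sqrt\lambda$ with $c_1$ small. Suppose (10) holds and the output is $C$.

The skeleton has no triangles, and the output has no arrowheads at $1$ or $2$. No Meek rule can then have oriented an edge, so both colliders were found by the collider rule. Under either rule, this requires that each $k\in\{3,4\}$ lie in fewer than half of the sets accepted for $\{1,2\}$. For each such $k$, there is consequently a set $S\not\ni k$ that is accepted while $S\cup k$ is rejected.

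For small $c_1$, the four values $\rho^*_{12|S}$ are within $\lambda/2$ of one another. One exceeds $\lambda$ in absolute value, so all have the same sign $\sigma$. By (2),
$$0<\sigma(\rho^*_{12|S\cup k}-\rho^*_{12|S})=-\sigma\rho^*_{1k}\rho^*_{k2}+O(a^3),\qquad k=3,4.$$
The two products have opposite signs and absolute values at least $a^2/4$, a contradiction. Hence $\pi_n\le e^{-c\sqrt n}$.

(c) Let $G$ be the complete DAG in the order $1,2,3,4$, with the edge $1\to4$ removed. For each $S\subseteq\{2,3\}$, there is a DAG with the same skeleton whose only constraint is $\rho_{14|S}=0$; it is obtained by placing $S$ first, followed by $1$ and $4$. Its maximized log-likelihood is that of the saturated model plus $\frac n2\log(1-\rho^{*2}_{14|S})$. Thus $C$ is selected only if $S=\{2,3\}$ minimizes $|\rho^*_{14|S}|$.

Take $b=aw$, with $w\in\{-1,1\}^5$ and $w_{12}w_{24}w_{13}w_{34}<0$. On (10), equation (2) places $\rho^*_{14|\{2,3\}}$ strictly between $\rho^*_{14|2}$ and $\rho^*_{14|3}$. It can have the smallest absolute value only if those two values have opposite signs, which forces $|\rho^*_{14}|\le K\delta^{*2}$.

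By Lemma 2 with $\lambda=0$ and by (8),
$$\pi_n\le K\sqrt n\,a^2+Ke^{-cna^2}+Ke^{-c\sqrt n}.$$
Choosing $a=K_1\sqrt{\log n/n}$ with $K_1$ large gives $\pi_n\le K\log n/\sqrt n$. ∎

### Proof of Theorem 4

Put $a=n^{-1/3}$ and $N=r^2+2r$, the number of nonadjacent pairs. All partial correlations of these pairs given first-tier variables are $O(a^2)=o(n^{-1/2})$. Their test statistics are therefore asymptotically standard normal. The statistics of all true edges diverge.

*Independent perturbation.* A run is correct if it retains all true edges and makes the following decisions for $p\in P$ and $q\in Q$:

- it accepts the marginal test for $\{p,q\}$;
- it rejects the marginal tests for $\{p,2\}$ and $\{1,q\}$;
- it accepts $\{p,2\}$ given $\{1\}$, and $\{1,q\}$ given $\{2\}$.

The last two sets are the first ones tried at stage one, from either endpoint.

Each of the $2r$ rejections has conditional probability at least $\alpha$. Each of the $N$ acceptances has conditional probability at least $1/2$ if its observed statistic is at most $t-1$ in absolute value. That condition holds with probability tending to one as $n\to\infty$ and then $\alpha\to0$.

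With probability tending to one in the same limits, a run is thus correct with conditional probability at least $2^{-N-1}\alpha^{2r}$. Since $M\alpha^{2r}\to\infty$, some run is correct with probability tending to one. The union then contains the Wald interval for the true parent set, whose asymptotic coverage is at least $1-\gamma$.

*Bootstrap.* For an adjustment set $S$ in the first tier, the population coefficient of $X_2$ in the outcome regression is
$$\beta_S=1+a\big(\mathbf 1\{1\notin S\}-|Q\setminus S|\big)+O(a^2).$$
Since $\beta=\beta_{\{1\}}$,
$$\beta_S-\beta=a\big(\mathbf 1\{1\notin S\}+|Q\cap S|\big)+O(a^2).$$
All estimation errors and interval lengths are $O_p(n^{-1/2})=o_p(a)$. With probability tending to one, an interval can therefore cover $\beta$ only if $1\in S$ and $Q\cap S=\emptyset$.

Fix $\alpha$, and hence $M$. Apply Lemma 2 and (8) to the first tier. With probability tending to one, every run retains all true edges in that tier and splits none of its pairs. Every recorded set in the tier is then empty, so every unshielded triple in it is oriented as a collider.

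Suppose a DAG represented by such a run has $1\to2\to q$ for all $q\in Q$. These triples must be shielded, which gives $1\to q$. The triples $p-1\to2$ and $p-1\to q$ must then be shielded too. The first tier is therefore complete, so all $N$ marginal tests for nonadjacent pairs rejected.

By the bootstrap central limit theorem, these $N$ statistics in the $M$ runs converge jointly to $\xi+\xi^{[m]}$, $1\le m\le M$. Here $\xi,\xi^{[1]},\dots,\xi^{[M]}$ are independent $N(0,I_N)$ vectors. Hence, for large $t$,
$$\limsup_{n\to\infty}\mathbf P(\beta\in\mathrm{CI}^{\mathrm{boot}})\le\mathbf P(\|\xi\|_\infty>\sqrt t)+M\big\{2\Phi(\sqrt t-t)\big\}^N.$$
As $\alpha\to0$, the first term vanishes. The second is $\alpha^{N-B+o(1)}$, which vanishes because $B<N$. ∎
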